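# A sharp $t^{-2/3}$ law for the maximum block improvement method on large Gaussian tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum block improvement (MBI) method for rank-one tensor approximation is known to converge, but its convergence theory does not say which value it reaches on a large random instance, or how many steps this takes. We consider $n\times\cdots\times n$ tensors of order $d\ge3$ with independent $N(0,1/n)$ entries, start independently of the tensor, and let $n\to\infty$ with the number $t$ of steps fixed. In this regime the value after $t$ steps is $2\sqrt{d-1}-\Theta(t^{-2/3})$, with constants depending only on $d$. The same holds for alternating least squares, and no block order fixed in advance has a better exponent. For methods that may combine earlier contractions linearly, the optimal gap is $\Theta(1/t)$. In the same regime we prove the $t^{-2/3}$ relaxation law predicted for gradient flow in the pure spherical spin glass. The proofs pass to a limiting tensor indexed by rooted trees, which satisfies a Łojasiewicz inequality with the optimal exponent $5/4$ uniformly over nonnegative points.

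**Key words.** maximum block improvement, alternating least squares, rank-one approximation, Gaussian tensor, Łojasiewicz inequality, spherical spin glass

**AMS subject classifications.** 90C26, 15A69, 41A25, 60B20, 82C44

## 1. Introduction

The spectral norm of a tensor is usually estimated by maximizing its multilinear form over one unit vector at a time. Cycling through the vectors gives the alternating least squares (ALS) method. Choosing the update with the largest gain gives the MBI method of Chen, He, Li, and Zhang [3]. Li, Uschmajew, and Zhang [15] used the Łojasiewicz inequality to prove that the MBI iterates for this problem converge, and they showed that convergence is linear near a nondegenerate local maximum. They also compared greedy, cyclic, and random orders numerically on Gaussian tensors.

These theorems describe the final stage of a run, and their constants depend on the unknown limit. A large Gaussian tensor has exponentially many critical points, so three basic questions remain. How good is the value found? How many steps are needed to find it? How much can be gained by choosing the blocks well?

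We address these questions for tensors of order $d\ge3$ with equal mode sizes $n$ and independent $N(0,1/n)$ entries. The start is independent of the tensor, and $n\to\infty$ with $t$ fixed. After $t$ steps, the value of MBI or ALS lies below $2\sqrt{d-1}$ by an amount of exact order $t^{-2/3}$. No order fixed in advance improves the exponent. An order chosen with hindsight does not improve it either, provided that it reaches a certain constant accuracy within $t^{2/3}$ steps.

The precise statements and their relation to earlier work are in Section 2. In Section 3 we show that the iteration converges, as $n\to\infty$, to the same iteration for a single deterministic tensor. This tensor is indexed by rooted trees and has entries $0$ and $1$, so its iterates are nonnegative.

Section 4 turns nonnegativity into a global Łojasiewicz inequality, which gives the upper bound on the gap. Section 5 proves the matching lower bound. Informally, a point with gap $\varepsilon$ must use trees of height about $1/\varepsilon$ or more, whereas a sweep through the blocks raises the relevant height by only about $\sqrt\varepsilon$. Hence about $\varepsilon^{-3/2}$ steps are needed.

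Section 6 treats two related problems in the same regime. Linear combinations of earlier contractions improve the gap to $\Theta(1/t)$, and no further. For symmetric tensors, gradient ascent with small steps and gradient flow obey the $t^{-2/3}$ law.

**Notation.** We write $s=\sqrt{d-1}$. Block indices are taken modulo $d$, and bold letters denote $d$-tuples of vectors. The positive constants $c,C$ depend only on $d$ and may change from line to line. *With high probability* (w.h.p.) means with probability tending to one as $n\to\infty$, all other parameters being fixed.

## 2. The MBI method on Gaussian tensors

### 2.1. Definition of the methods

Let $d\ge3$, let $\mathcal F\in\mathbb R^{n\times\cdots\times n}$ have independent $N(0,1/n)$ entries, and let $F$ be its multilinear form. The problem is

$$\max\ F(x^1,\dots,x^d)\qquad\text{s.t.}\quad \|x^i\|=1,\quad i=1,\dots,d. \tag{2.1}$$

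The partial gradient $\nabla_iF(\mathbf x)$ is the contraction of $\mathcal F$ with all blocks except $x^i$. An exact update of block $i$ is

$$x^i\leftarrow \nabla_iF(\mathbf x)/\|\nabla_iF(\mathbf x)\|, \tag{2.2}$$

and it produces the value $\|\nabla_iF(\mathbf x)\|$. If the contraction vanishes, the block is left unchanged.

An *order* is a sequence of blocks to be updated, one per step. MBI chooses a block maximizing $\|\nabla_iF(\mathbf x)\|$, with ties broken arbitrarily. ALS uses the cyclic order. The random rule RAN of [15] chooses uniformly among the blocks other than the one just updated.

Throughout, the feasible starting point $\mathbf x_0$ is deterministic or independent of $\mathcal F$. The *gap* after $t$ steps is

$$\Delta_t=2s-F(\mathbf x_t).$$

### 2.2. The problem in the context of earlier work

1. *A fixed tensor.* Convergence of the iterates is proved in [15] for MBI and in [20, 21] for ALS. Hu and Li [10] proved R-linear convergence of ALS for almost every tensor. These results concern $t\to\infty$ at fixed $n$ and are not uniform in $n$.

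2. *The threshold.* Problem (2.1) is a pure multi-species spherical spin glass. Huang and Sellke [11, Theorem 1 and Corollary 1.9] showed that algorithms with a dimension-free Lipschitz dependence on the data cannot exceed the value $2s$, in our normalization. Specially designed algorithms approach this value [12], building on [6, 18].

3. *Gradient dynamics.* For the symmetric model, Cugliandolo and Kurchan [4] predicted relaxation to the threshold together with loss of memory. The exponent $2/3$ for gradient flow is known in physics from numerical and heuristic arguments; see [7, 8]. Non-sharp rigorous energy bounds were obtained in [1]. Sellke [17] proved that Langevin dynamics reaches the threshold in the low-temperature limit. His proof uses the noise, and [17, Remark 1.5] leaves open whether gradient flow approaches the threshold in dimension-free time. The lack of such a time bound is also noted in [18].

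We know of no earlier proof of the exponent $2/3$ for any of the iterations considered here.

### 2.3. Main results

**THEOREM 2.1.** *For every fixed $t\ge1$, w.h.p. the iterates of MBI, and those of ALS, satisfy*

$$c\,t^{-2/3}\le\Delta_t\le C\,t^{-2/3} \tag{2.3}$$

*and*

$$|\langle x^i_\tau,x^i_t\rangle|\le C\,(\tau/t)^{2/(3d)},\qquad 1\le\tau\le t,\quad i=1,\dots,d. \tag{2.4}$$

The second theorem concerns other orders. Its constants do not depend on the order.

**THEOREM 2.2.**

(i) *For every fixed infinite order and every $t$, the gap $\Delta_t$ converges in probability, as $n\to\infty$, to a number $\varepsilon_t>0$. These numbers satisfy*
$$\liminf_{t\to\infty}t^{2/3}\varepsilon_t\ge c.$$
*For almost every order drawn by RAN, they also satisfy $\limsup_{t\to\infty}t^{2/3}\varepsilon_t\le C$.*

(ii) *For fixed $t$, w.h.p. the following holds simultaneously for all $d^t$ orders of length $t$. If $\Delta_{t_0}\le1/(30s^2)$ for some $1\le t_0\le t$, then*
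$$\Delta_t\ge c\min\{t_0^{-1},\,t^{-2/3}\}.$$

Theorem 2.1 has two consequences for the MBI limit $\mathbf x_*$, which exists almost surely by [15, Theorem 4.2].

First, monotonicity gives $F(\mathbf x_*)\ge2s-\delta$ w.h.p. for every $\delta>0$. By [5, Theorem 1.1], the maximum in (2.1) is w.h.p. at most $\sqrt d\,E_0(d)+\delta$, for explicit constants with $E_0(3)\approx1.657$ and $E_0(4)\approx1.794$. Thus a number of steps independent of $n$ gives w.h.p. more than 98% of the optimum for $d=3$, and more than 96% for $d=4$.

Second, the iterates do not converge in dimension-free time. Given $\tau$, (2.4) provides a $t$ with $\|\mathbf x_t-\mathbf x_\tau\|>1$ w.h.p. Hence the time after which the iterates stay within distance $1/2$ of $\mathbf x_*$ tends to infinity in probability.

The order of the limits matters. We give no explicit range of $t$ in terms of $n$, and we do not prove that $F(\mathbf x_*)\le2s+o(1)$.

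## 3. The limiting tensor

### 3.1. Definition

Let $\mathcal T$ be the set of finite rooted trees in which every vertex has either no children or $d-1$ ordered children. A tree is either the single vertex $\circ$, of height $|\circ|=0$, or a tuple $T=[T_1,\dots,T_{d-1}]$, of height $|T|=1+\max_a|T_a|$.

Let $H=\ell^2(\mathcal T)$, with standard basis $1_T$. We write $P_h$, $P_{<h}$, and $P_{\ge h}$ for the coordinate projections onto the indicated heights. The formula

$$S(y_1\otimes\cdots\otimes y_{d-1})([T_1,\dots,T_{d-1}])=\prod_a y_a(T_a),$$

with value zero at $\circ$, defines an isometry $S:H^{\otimes(d-1)}\to H$. For $\mathbf y\in H^d$ put

$$g^i(\mathbf y)=S(y^{i+1}\otimes\cdots\otimes y^{i+d-1}),\qquad \Phi(\mathbf y)=\sum_{i=1}^d\langle y^i,g^i(\mathbf y)\rangle. \tag{3.1}$$

The form $\Phi$ is multilinear, and $|\Phi(\mathbf y)|\le d\prod_i\|y^i\|$. Its entry at $(T_1,\dots,T_d)$ equals $1$ if $T_i=[T_{i+1},\dots,T_{i+d-1}]$ for some $i$, and equals $0$ otherwise. Its partial gradients are

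$$\nabla_i\Phi(\mathbf y)(T)=g^i(\mathbf y)(T)+\sum_{a=1}^{d-1}\ \sum_{\substack{T_1,\dots,T_{d-1}\\ T_a=T}}y^{i-a}([T_1,\dots,T_{d-1}])\prod_{a'\ne a}y^{i-a+a'}(T_{a'}). \tag{3.2}$$

Related forms on hypertrees appear in [9], and tree bases for iterative algorithms on random matrices appear in [13].

### 3.2. Reduction to the limiting tensor

The next lemma is a tensor version of the tridiagonalization of Gaussian matrices [19]. It is proved by the conditioning technique of [2]. For use in Section 6.2 we include the cyclic symmetrization

$$F^{\rm c}(x^1,\dots,x^d)=d^{-1/2}\sum_{j=0}^{d-1}F(x^{1+j},\dots,x^{d+j}).$$

**LEMMA 3.1.** *Fix $h$. Let either* (a) *$G=F$, or* (b) *$G=F^{\rm c}$ and $x_0^1=\cdots=x_0^d$. For large $n$ there are random orthonormal systems $(b_T^i)_{|T|\le h}$ in $\mathbb R^n$, one for each $i$, with $b^i_\circ=x_0^i$ and with the following properties. In case* (b) *the $d$ systems coincide. Write $U_l^i=\operatorname{span}\{b^i_T:|T|\le l\}$.*

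(i) *If $l<h$ and $x^k\in U^k_l$ for all $k\ne i$, then $\nabla_iG(\mathbf x)\in U^i_{l+1}$.*

(ii) *For trees of height at most $h$,*
$$G(b^1_{T_1},\dots,b^d_{T_d})\to\Phi(1_{T_1},\dots,1_{T_d})\quad\text{in probability}.$$

*Proof.* Condition on $\mathbf x_0$. We construct the systems by induction on the height. Once the $U_l^i$ are defined, put

$$W_l=\sum_{i=1}^d U_l^1\otimes\cdots\otimes U_l^{i-1}\otimes\mathbb R^n\otimes U_l^{i+1}\otimes\cdots\otimes U_l^d,\qquad W_{-1}=\{0\}.$$

Let $\mathcal G_l$ be the $\sigma$-algebra generated by the projections of $\mathcal F$ onto $W_0,\dots,W_l$, with $\mathcal G_{-1}$ trivial. The induction hypothesis has two parts. The vectors $b_T^i$ with $|T|\le l$ are $\mathcal G_{l-1}$-measurable. Given $\mathcal G_{l-1}$, the projection of $\mathcal F$ onto $W_{l-1}^\perp$ is centered Gaussian with covariance $I/n$ on that space. Both parts hold for $l=0$.

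Let $T=[T_1,\dots,T_{d-1}]$ have height $l+1$. Evaluate $\nabla_iF$ at the blocks $x^{i+a}=b^{i+a}_{T_a}$, and let $\xi_T^i$ be the projection of the result onto $(U_l^i)^\perp$. This vector represents the component of $\mathcal F$ in the subspace with factor $(U_l^i)^\perp$ in mode $i$ and factor $b^{i+a}_{T_a}$ in mode $i+a$.

These subspaces lie in $W_l$ and are mutually orthogonal as $(i,T)$ varies. Each is orthogonal to the $i$th summand of $W_{l-1}$ because some $T_a$ has height $l$. It is orthogonal to the other summands because of its factor in mode $i$. Given $\mathcal G_{l-1}$, the $\xi_T^i$ are therefore independent centered Gaussian vectors with covariance $I/n$ on $(U_l^i)^\perp$.

In case (b), replace each $\xi^i_T$ by $d^{-1/2}\sum_j\xi^j_T$. This is the corresponding projected contraction of $F^{\rm c}$. It does not depend on $i$, and for fixed $i$ the joint conditional distribution is unchanged.

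The number of trees involved does not depend on $n$. Hence, for each $i$, the Gram matrix of the $\xi_T^i$ tends to the identity in probability. Gram–Schmidt orthonormalization gives $\mathcal G_l$-measurable vectors $b_T^i$ with $\|b_T^i-\xi_T^i\|\to0$ in probability. The space $W_l$ is $\mathcal G_{l-1}$-measurable, and orthogonal components of an isotropic Gaussian vector are independent. So the induction hypothesis holds for $l+1$.

By construction, the contraction of $G$ belonging to $(i,T)$ lies in $U^i_{|T|}$ and equals $\xi^i_T$ modulo $U^i_{|T|-1}$. Multilinearity gives (i).

For (ii), let $l=\max_i|T_i|$. If the maximum is attained at least twice, then $b^1_{T_1}\otimes\cdots\otimes b^d_{T_d}$ is a $\mathcal G_{l-1}$-measurable unit tensor orthogonal to $W_{l-1}$. The corresponding entry of $F$ is $N(0,1/n)$. In case (b) the same holds for its cyclic shifts. Thus the entry of $G$ tends to $0$, which is the entry of $\Phi$.

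If the maximum is attained only at $i$, then $T=[T_{i+1},\dots,T_{i+d-1}]$ has height at most $l$. The entry of $G$ equals $\langle\xi^i_T,b^i_{T_i}\rangle$. It tends to $1$ if $T=T_i$ and to $0$ otherwise, as required. ∎

Let $\mathcal X$ be the set of $d$-tuples of finitely supported unit vectors in $H$, and let $\mathcal X_+$ consist of its entrywise nonnegative elements. On $\mathcal X$ define the gap and the spherical gradient by

$$\varepsilon(\mathbf y)=2s-\Phi(\mathbf y),\qquad \mathbf r(\mathbf y)=\nabla\Phi(\mathbf y)-\Phi(\mathbf y)\,\mathbf y.$$

Given an order, apply (2.2) to $\Phi$, starting from $\mathbf y_0=(1_\circ,\dots,1_\circ)$. Denote the iterates by $\mathbf y_t$, their values by $\lambda_t$, and their gaps by $\varepsilon_t$. By (3.2), $\mathbf y_t$ belongs to $\mathcal X_+$ and is supported on heights at most $t$. Moreover, $\lambda_0=0$ and $1=\lambda_1\le\lambda_2\le\cdots$. We call a step *greedy* if it is an MBI step for $\Phi$.

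**COROLLARY 3.2.** *For a fixed order and fixed $\tau\le t$, we have $\Delta_t\to\varepsilon_t$ and $\langle x^i_\tau,x^i_t\rangle\to\langle y^i_\tau,y^i_t\rangle$ in probability. The first $t$ blocks chosen by MBI for $F$ form w.h.p. an order whose steps are all greedy.*

*Proof.* Take $h=t$ in Lemma 3.1. By (i), the coordinates of the first $t$ iterates follow (2.2) for the tensor of fixed size described in (ii). That tensor converges to the restriction of $\Phi$. The iterates depend continuously on the tensor at this limit, because their normalizing factors are at least $1$. This proves the first assertion.

An order containing a non-greedy step is strictly outperformed at that step, for $\Phi$, by another choice of block. By the first assertion the same is true w.h.p. for $F$. There are only finitely many orders of length $t$. ∎

## 4. Global convergence analysis

### 4.1. A small gap requires tall trees

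The integral $\int_0^1u^{d/2-1}\,du$ in the next proof is the one that determines the threshold in [11, 18]. We need the loss caused by its discretization.

**LEMMA 4.1.** *Every $\mathbf y\in\mathcal X$ satisfies $\varepsilon(\mathbf y)>0$ and*

$$\|P_{<L}y^i\|\le C\,(L\,\varepsilon(\mathbf y))^{1/d},\qquad L=1,2,\dots,\quad i=1,\dots,d. \tag{4.1}$$

*In particular, $\varepsilon(\mathbf y)\ge c/(t+1)$ if $\mathbf y$ is supported on heights at most $t$.*

*Proof.* Put

$$q^i_h=\|P_{<h+1}y^i\|^2,\qquad q_h=\frac1d\sum_iq^i_h,\qquad p_h=\frac1d\sum_i\prod_{k\ne i}q^k_h.$$

These numbers vanish for $h=-1$ and equal $1$ for large $h$. Maclaurin's inequality gives $p_h\le q_h^{d-1}$. By the definition of $S$,

$$\|P_{h+1}\mathbf y\|^2=d(q_{h+1}-q_h),\qquad \|P_{h+1}\mathbf g(\mathbf y)\|^2=d(p_h-p_{h-1}).$$

Let $\gamma=d/2-1>0$ and $w_h=sq_h^\gamma$. In $\Phi(\mathbf y)=\sum_{h\ge0}\langle P_{h+1}\mathbf y,P_{h+1}\mathbf g\rangle$, the terms with $q_h=0$ vanish. Summing over the other $h$, we obtain

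$$\frac2d\,\Phi(\mathbf y)\le\sum_hw_h(q_{h+1}-q_h)+\sum_h\frac{p_h-p_{h-1}}{w_h}. \tag{4.2}$$

The second sum equals $1/s+\sum_hp_h(1/w_h-1/w_{h+1})$. Since $w_h$ is nondecreasing, replacing each $p_h$ by $q_h^{d-1}$ can only increase it. It is therefore at most

$$\sum_h\frac{s}{q_h^\gamma}\int_{q_{h-1}}^{q_h}u^{2\gamma}\,du\le s\int_0^1u^\gamma\,du=\frac{2s}d.$$

The first sum in (4.2) is a lower Riemann sum for $s\int_0^1u^\gamma\,du$. Hence

$$\varepsilon(\mathbf y)\ge\frac{ds}2\sum_{h\ge0}\int_{q_{h-1}}^{q_h}(u^\gamma-q_{h-1}^\gamma)\,du>0.$$

For $0\le a<b$ we have $\int_a^b(u^\gamma-a^\gamma)\,du\ge c\,(b^{d/4}-a^{d/4})^2$. Indeed, by homogeneity we may take $b=1$. The quotient of the integral by $(1-a^{d/4})^2$ is then continuous and positive on $[0,1)$, and it tends to $8\gamma/d^2$ as $a\to1$.

Applying Cauchy–Schwarz to the terms with $h<L$ now gives $\varepsilon(\mathbf y)\ge c\,q_{L-1}^{d/2}/L$. Since $q^i_{L-1}\le dq_{L-1}$, this proves (4.1). For the last assertion take $L=t+1$. ∎

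### 4.2. A Łojasiewicz inequality for nonnegative points

The following theorem is the central step. It rests on the principle, familiar from Sturm comparison, that a nonnegative sequence cannot be close to a solution of an oscillatory recurrence. Sine weights are used in a similar way for regular graphs in [16].

**THEOREM 4.2.** *Every $\mathbf y\in\mathcal X_+$ satisfies*

$$\|\mathbf r(\mathbf y)\|\ge c\,\varepsilon(\mathbf y)^{5/4}. \tag{4.3}$$

*Proof.* We omit the argument $\mathbf y$ and write $\lambda=\Phi(\mathbf y)$. Let $A$ be the derivative of $\mathbf g$ at $\mathbf y$, that is,

$$(A\mathbf v)^i=\sum_{a=1}^{d-1}S(y^{i+1}\otimes\cdots\otimes v^{i+a}\otimes\cdots\otimes y^{i+d-1}).$$

Then $\nabla\Phi=\mathbf g+A^*\mathbf y$. Since $S$ is an isometry and the $y^i$ are unit vectors,

$$\langle\mathbf g,A\mathbf v\rangle=s^2\langle\mathbf y,\mathbf v\rangle \tag{4.4}$$

and

$$\|A\mathbf v\|^2=s^2\|\mathbf v\|^2+(d-2)\sum_{j\ne k}\langle y^j,v^j\rangle\langle y^k,v^k\rangle\le s^2\big(\|\mathbf v\|^2+\langle\mathbf y,\mathbf v\rangle^2\big). \tag{4.5}$$

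Define

$$\mathbf v_m=(A/s)^m\mathbf y,\qquad \mu_m=\langle\mathbf y,\mathbf v_m\rangle.$$

Both $A$ and $\mathbf y$ are entrywise nonnegative, so $\mu_m\ge0$. Also $\mu_0=\|\mathbf v_0\|^2=d$. From (4.4) and (4.5) we get

$$\langle\mathbf r,\mathbf v_m\rangle=s\mu_{m-1}-\lambda\mu_m+s\mu_{m+1}\quad(m\ge1), \tag{4.6}$$

$$\|\mathbf v_{m+1}\|^2\le\|\mathbf v_m\|^2+\mu_m^2\quad(m\ge0). \tag{4.7}$$

Let $M=\lceil\pi\sqrt{s/\varepsilon}\,\rceil$. As $0<\varepsilon\le2s$, we have $3\le M\le C\varepsilon^{-1/2}$. Furthermore,

$$2s\cos(\pi/M)\ge2s-s\pi^2/M^2\ge\lambda.$$

Put $\bar\mu=\max_{0\le m\le2M}\mu_m$, so that $\bar\mu\ge d$. By (4.7),

$$\|\mathbf v_m\|\le\sqrt{2M+1}\;\bar\mu,\qquad 0\le m\le2M.$$

Choose $m_0\in\{0,\dots,M\}$ such that $\bar\mu$ equals $\mu_{m_0}$ or $\mu_{m_0+M}$. Summing (4.6) with sine weights gives

$$\begin{aligned}\sum_{m=1}^{M-1}\sin\frac{\pi m}M\,\langle\mathbf r,\mathbf v_{m_0+m}\rangle
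={}&s\sin\frac\pi M\,(\mu_{m_0}+\mu_{m_0+M})\\
&+\Big(2s\cos\frac\pi M-\lambda\Big)\sum_{m=1}^{M-1}\sin\frac{\pi m}M\,\mu_{m_0+m}.\end{aligned}$$

All terms on the right are nonnegative, so the right side is at least $2s\bar\mu/M$. The left side is at most $M\sqrt{2M+1}\,\bar\mu\,\|\mathbf r\|$. Hence $\|\mathbf r\|\ge M^{-5/2}\ge c\,\varepsilon^{5/4}$. ∎

### 4.3. Upper bounds for MBI, ALS, and RAN

Since $r^i\perp y^i$, we have $\|\nabla_i\Phi\|^2=\Phi^2+\|r^i\|^2$. A greedy step therefore satisfies $\lambda_{t+1}^2-\lambda_t^2\ge\|\mathbf r(\mathbf y_t)\|^2/d$. Using $\lambda_t+\lambda_{t+1}\le4s$ and (4.3), we get

$$\varepsilon_t-\varepsilon_{t+1}\ge c\,\varepsilon_t^{5/2}. \tag{4.8}$$

Next consider $\ell$ consecutive steps, starting at $\mathbf y_t$, in which every block is updated. Any exact update satisfies

$$\lambda_{\tau+1}-\lambda_\tau=\tfrac12\lambda_{\tau+1}\|\mathbf y_{\tau+1}-\mathbf y_\tau\|^2\ge\tfrac12\|\mathbf y_{\tau+1}-\mathbf y_\tau\|^2.$$

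Thus $\|\mathbf y_\tau-\mathbf y_t\|^2\le2\ell(\varepsilon_t-\varepsilon_{t+\ell})$ for $t\le\tau\le t+\ell$. The component $r^i$ vanishes immediately after block $i$ is updated. Also, $\mathbf r$ is $C$-Lipschitz on $\mathcal X$, because $\Phi$ is a bounded multilinear form. It follows that $\|\mathbf r(\mathbf y_t)\|^2\le C\ell(\varepsilon_t-\varepsilon_{t+\ell})$, and hence

$$\varepsilon_t-\varepsilon_{t+\ell}\ge\frac c\ell\,\varepsilon_t^{5/2}. \tag{4.9}$$

Finally, convexity of $u\mapsto u^{-3/2}$ shows that

$$0<\varepsilon'\le\varepsilon-\kappa\varepsilon^{5/2}\quad\Longrightarrow\quad(\varepsilon')^{-3/2}\ge\varepsilon^{-3/2}+\tfrac32\kappa. \tag{4.10}$$

So $\varepsilon_t^{-3/2}$ increases by at least $c$ in each greedy step and in each ALS cycle, and it never decreases.

RAN makes a greedy step with conditional probability at least $1/d$. Indeed, the excluded block has $r^i=0$ whereas $\mathbf r\ne0$, so that block is not a greedy choice. By the strong law for bounded martingale differences, almost surely at least $t/(2d)$ of the first $t$ steps are greedy for all large $t$. We have proved the following.

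**COROLLARY 4.3.** *For every greedy order and for the cyclic order, $\varepsilon_t\le Ct^{-2/3}$ for all $t\ge1$. For almost every RAN order, this holds for all sufficiently large $t$.*

## 5. Lower bounds for arbitrary block orders

### 5.1. Exponential bounds along paths

By Lemma 4.1, it suffices to limit the speed at which the iterates move to tall trees. As for Fisher–KPP fronts, we compare with exponential supersolutions of a linear recurrence.

A word $\omega$ of length $|\omega|$ in the letters $1,\dots,d-1$ specifies a path from the root, each letter selecting a child. For $y\in H$, let $\|y\|_{L,\omega}$ be the norm of the restriction of $y$ to those trees in which this path exists and ends at the root of a subtree of height at least $L$. For the empty word this is $\|P_{\ge L}y\|$.

For $\mathbf y\in\mathcal X$ and a nonempty word $a\omega$, formula (3.2) gives

$$\|\nabla_i\Phi(\mathbf y)\|_{L,a\omega}\le\|y^{i+a}\|_{L,\omega}+\sum_{a'=1}^{d-1}\|y^{i-a'}\|_{L,a'a\omega}. \tag{5.1}$$

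The first term is exactly $\|g^i\|_{L,a\omega}$. The other terms follow by applying Cauchy–Schwarz to each inner sum in (3.2), where the product of unit vectors has norm one.

A tree of height at least $L+l$ has a vertex at depth $l$ whose subtree has height at least $L$. Therefore

$$\|y\|^2_{L+l,\omega}\le\sum_{|\omega'|=l}\|y\|^2_{L,\omega\omega'}. \tag{5.2}$$

For $0<\theta\le1$ and $B\ge1$, call $\mathbf y\in\mathcal X$ *$(L,\theta,B)$-confined* if

$$\|y^i\|_{L,\omega}\le B\rho^{|\omega|}\quad\text{for all }i,\omega,\qquad\text{where }\rho=e^{-\theta}/s.$$

This property is preserved when $\theta$ decreases. We will use

$$\rho^{-1}+(d-1)\rho=2s\cosh\theta\le2s+2s\theta^2. \tag{5.3}$$

There are $s^{2l}$ words of length $l$. By (5.2), a confined point therefore satisfies

$$\|y^i\|_{L+l,\omega}\le Be^{-\theta l}\rho^{|\omega|}. \tag{5.4}$$

In particular, it is $(L+\lceil\theta^{-1}\log B\rceil,\theta,1)$-confined.

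**LEMMA 5.1.** *Let $\mathbf y$ be $(L,\theta,1)$-confined, and put $\Lambda=L+\lceil1/\theta\rceil$. Then*

$$|\langle y^i,z^i\rangle|\le C\,(\Lambda\,\varepsilon(\mathbf z))^{1/d}\qquad\text{for all }\mathbf z\in\mathcal X\text{ and all }i.$$

*In particular, $\Lambda\,\varepsilon(\mathbf y)\ge c$.*

*Proof.* By (5.4), $\|P_{\ge j\Lambda}y^i\|\le e^{-j}$ for all integers $j\ge0$. Split the inner product into the height ranges $[j\Lambda,(j+1)\Lambda)$ and apply (4.1) to $\mathbf z$. This gives the bound

$$C\sum_{j\ge0}e^{-j}\big((j+1)\Lambda\,\varepsilon(\mathbf z)\big)^{1/d}.$$

For the last assertion take $\mathbf z=\mathbf y$. ∎

### 5.2. The effect of a block order

Put $\theta_0=1/(5s)$. The next lemma shows that a stretch of steps which omits one block has little effect, however long it is.

**LEMMA 5.2.** *Let $\mathbf y_t$ be $(L,\theta,B)$-confined, with $\varepsilon_t\le\theta^2\le\theta_0^2$. Suppose that some block is not updated between times $t$ and $t'$. Then $\mathbf y_{t'}$ is $(L,\theta,(1+18s^2\theta^2)B)$-confined.*

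*Proof.* Put $\beta=18s^2\theta^2\le1$. The omitted block retains the bound $B\rho^{|\omega|}$. We show by induction on time that all other blocks satisfy the bound $(1+\beta)B\rho^{|\omega|}$. This is automatic for the empty word.

Suppose that block $i$ is updated to $y^i$, with new value $\lambda\ge2s-\theta^2$. The sum in (5.1) runs over all blocks other than $i$, so it includes the omitted block. For nonempty $\omega$ we obtain

$$\lambda\,\|y^i\|_{L,\omega}\le B\rho^{|\omega|}\big[(1+\beta)\,2s\cosh\theta-\beta\rho\big].$$

By (5.3) and $\rho\ge1/(3s)$,

$$(1+\beta)(2s\cosh\theta-\lambda)\le6s\theta^2\le\beta\rho.$$

The bracket is therefore at most $(1+\beta)\lambda$, which completes the induction. ∎

The Łojasiewicz inequality now enters a second time. Through (4.9), it limits the number of complete sweeps that can occur at each size of the gap.

**PROPOSITION 5.3.** *Consider any order, and let $t\ge t_0\ge1$ with $\varepsilon_{t_0}\le\theta_0^2$. Then $\mathbf y_t$ is $(L,\theta,1)$-confined for some $L,\theta$ with*

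$$L+\lceil1/\theta\rceil\le t_0+C\sqrt t\;\varepsilon_t^{-1/4}. \tag{5.5}$$

*Consequently, $\varepsilon_t\ge c\min\{t_0^{-1},t^{-2/3}\}$.*

*Proof.* Put $\theta_j=2^{-j}\theta_0$, and define $J$ by $\theta_{J+1}^2<\varepsilon_t\le\theta_J^2$. Let *phase $j$* consist of the steps $\tau\to\tau+1$ with $t_0\le\tau<t$ and $\theta_{j+1}^2<\varepsilon_\tau\le\theta_j^2$. The phases $0,\dots,J$ are consecutive, possibly empty, time intervals.

Cut phase $j$, from left to right, into shortest intervals in which all blocks are updated, followed by a remainder that omits a block. Let these complete sweeps have lengths $\ell_1,\dots,\ell_{K_j}$. Their total gain is at most $\theta_j^2$. By (4.9), the $m$th sweep gains at least $c\theta_j^5/\ell_m$. Hence

$$K_j^2\le\Big(\sum_m\ell_m\Big)\Big(\sum_m\ell_m^{-1}\Big)\le Ct\,\theta_j^{-3}.$$

Each sweep splits into its last step and the preceding steps, and both parts omit a block. Thus phase $j$ consists of at most $2K_j+1$ stretches to which Lemma 5.2 applies with $\theta=\theta_j$.

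Suppose that the iterate at the start of phase $j$ is $(L_j,\theta_j,1)$-confined. By Lemma 5.2 and (5.4), the iterate at its end is $(L_{j+1},\theta_j,1)$-confined, where

$$L_{j+1}-L_j=\big\lceil18s^2\theta_j(2K_j+1)\big\rceil\le C\sqrt t\,\theta_j^{-1/2}.$$

It is then also $(L_{j+1},\theta_{j+1},1)$-confined. We may start with $L_0=t_0$, because $\mathbf y_{t_0}$ is supported on heights at most $t_0$. Summing a geometric series shows that $\mathbf y_t$ is $(L_{J+1},\theta_J,1)$-confined with

$$L_{J+1}\le t_0+C\sqrt t\,\varepsilon_t^{-1/4}.$$

Lemma 4.1 gives $\varepsilon_t\ge c/(t+1)$, so $1/\theta_J\le\varepsilon_t^{-1/2}\le C\sqrt t\,\varepsilon_t^{-1/4}$. This proves (5.5).

Lemma 5.1 now yields $c\le t_0\varepsilon_t+C\sqrt t\,\varepsilon_t^{3/4}$. One of the two terms is at least $c/2$, which gives the last assertion. ∎

### 5.3. Proofs of the main results

*Proof of Theorem 2.1.* Consider a greedy order or the cyclic order. By Corollary 4.3, $\varepsilon_t\le Ct^{-2/3}$, so Proposition 5.3 applies with a $t_0$ depending only on $d$. It gives $\varepsilon_t\ge ct^{-2/3}$ for $t\ge t_0$. For $t<t_0$ this bound follows from Lemma 4.1.

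Inserting the lower bound into (5.5) shows that $\mathbf y_\tau$ satisfies the hypothesis of Lemma 5.1 with $\Lambda\le C\tau^{2/3}$. This also holds for $1\le\tau<t_0$, since $\mathbf y_\tau$ is $(\tau,1,1)$-confined. Taking $\mathbf z=\mathbf y_t$ gives

$$|\langle y^i_\tau,y^i_t\rangle|\le C(\tau/t)^{2/(3d)}.$$

Corollary 3.2 transfers these bounds to $F$, after halving $c$ and doubling $C$. ∎

*Proof of Theorem 2.2.* In (i), convergence and positivity follow from Corollary 3.2 and Lemma 4.1. If $\varepsilon_t>\theta_0^2$ for all $t$, the lower limit is infinite. Otherwise apply Proposition 5.3 with a fixed $t_0$. The assertion on RAN is part of Corollary 4.3.

For (ii), Corollary 3.2 shows that w.h.p. $\Delta_\tau\ge\frac56\varepsilon_\tau$ for all orders and all $\tau\le t$. On this event, $\Delta_{t_0}\le1/(30s^2)$ implies $\varepsilon_{t_0}\le\theta_0^2$, and Proposition 5.3 applies. ∎

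The lower bound also shows that the exponent $5/4$ in (4.3) is optimal. With a smaller exponent, the argument of Section 4.3 would give $\varepsilon_t=o(t^{-2/3})$ for greedy orders.

## 6. Convergence results for related methods

### 6.1. Linear combinations of earlier contractions

A *span method* maintains subspaces $V^i\subseteq\mathbb R^n$, initially spanned by $x^i_0$. In one step it chooses a block $i$ and vectors $x^k\in V^k$ for $k\ne i$, and adjoins $\nabla_iF(\mathbf x)$ to $V^i$. Its output is a tuple of unit vectors $x^i\in V^i$, whose gap is $2s-F(\mathbf x)$. All choices may depend on $\mathcal F$. Every sequence of exact block updates is a span method.

**THEOREM 6.1.** *For fixed $t\ge1$, w.h.p. every span method with $t$ steps has gap at least $c/t$. There is a span method with at most $t$ steps whose gap is w.h.p. at most $C/t$.*

The method in the second assertion is essentially the incremental scheme of [6, 12], written in the tree basis.

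*Proof.* After $t$ steps, $V^i\subseteq U^i_t$ by Lemma 3.1(i). By Lemma 3.1(ii), the maximum of $F$ over unit vectors in these spaces converges in probability to the maximum of $\Phi$ over heights at most $t$. Lemma 4.1 gives the first assertion.

For the second, let $L=\lfloor t/d\rfloor$. If $L\le1$, it suffices to output $\mathbf x_0$. Otherwise put $\delta=1/(L+1)$ and define

$$z_0=\sqrt\delta\,1_\circ,\qquad Z_h=z_0+\cdots+z_h,\qquad z_{h+1}=\alpha_hP_{h+1}S\big(Z_h^{\otimes(d-1)}\big),$$

where $\alpha_h>0$ is chosen so that $\|z_{h+1}\|^2=\delta$. With $m=\max_a|T_a|$, we have

$$Z_h([T_1,\dots,T_{d-1}])=\begin{cases}\alpha_m\prod_aZ_h(T_a),&m<h,\\0,&m\ge h.\end{cases}$$

Evaluate (3.2) at $(Z_h,\dots,Z_h)$. Its first term is $\sum_{m=0}^hz_{m+1}/\alpha_m$. Its second term is $Z_h(T)$ times a function of $|T|$, and so lies in the span of $z_0,\dots,z_h$. Hence $z_{h+1}$ is a linear combination of $z_0,\dots,z_h$ and $\nabla_i\Phi(Z_h,\dots,Z_h)$.

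Apply the same linear combinations to $F$ in each block, and normalize at the end. This uses $dL$ contractions. By Lemma 3.1, the resulting value converges in probability to

$$\begin{aligned}\Phi(Z_L,\dots,Z_L)&=d\sum_{h=0}^{L-1}\sqrt\delta\,\sqrt{((h+1)\delta)^{d-1}-(h\delta)^{d-1}}\\
&\ge ds\,\delta\sum_{h=0}^{L-1}(h\delta)^{d/2-1}\ \ge\ 2s\Big(\frac{L-1}{L+1}\Big)^{d/2}\ \ge\ 2s-\frac Ct.\end{aligned}$$

This proves the second assertion. ∎

### 6.2. Symmetric tensors and gradient flow

Let $f(x)=F(x,\dots,x)$ for $\|x\|=1$. Maximizing $f$ is the largest eigenvalue problem for the symmetrization of $\mathcal F$. The function $f$ is also the energy per site of the pure spherical $d$-spin model, whose threshold is $E_\infty=2s/\sqrt d$. We consider

$$x_{t+1}=\frac{x_t+\eta\nabla f(x_t)}{\|x_t+\eta\nabla f(x_t)\|}, \tag{6.1}$$

which is the shifted symmetric power method of Kolda and Mayo [14], and the gradient flow

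$$\dot x=\nabla f(x)-\langle\nabla f(x),x\rangle\,x. \tag{6.2}$$

Both start at a unit vector independent of $\mathcal F$.

**THEOREM 6.2.** *There is an $\eta_0>0$, depending only on $d$, such that the following holds.*

(i) *For fixed $0<\eta\le\eta_0$ and fixed integers $t\ge\tau\ge1/\eta$, the iteration* (6.1) *satisfies w.h.p.*
$$c(\eta t)^{-2/3}\le E_\infty-f(x_t)\le C(\eta t)^{-2/3},\qquad|\langle x_\tau,x_t\rangle|\le C(\tau/t)^{2/(3d)}.$$

(ii) *For fixed real $t\ge\tau\ge1$, the flow* (6.2) *satisfies w.h.p.*
$$ct^{-2/3}\le E_\infty-f(x(t))\le Ct^{-2/3},\qquad|\langle x(\tau),x(t)\rangle|\le C(\tau/t)^{2/(3d)}.$$

*Proof.* We have $F^{\rm c}(x,\dots,x)=\sqrt d\,f(x)$ and $\nabla f(x)=\sqrt d\,\nabla_1F^{\rm c}(x,\dots,x)$. Put $\kappa=\sqrt d\,\eta$ and consider

$$y_0=1_\circ,\qquad y_{t+1}=\frac{y_t+\kappa\nabla_1\Phi(\mathbf y_t)}{\|y_t+\kappa\nabla_1\Phi(\mathbf y_t)\|},\qquad\mathbf y_t=(y_t,\dots,y_t).$$

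Write $\lambda_t$ and $\varepsilon_t$ for the values and gaps of this sequence. Its points lie in $\mathcal X_+$, and the denominator is at least $1+\kappa\lambda_t\ge1$. Case (b) of Lemma 3.1, used as in Corollary 3.2, gives

$$E_\infty-f(x_t)\to\varepsilon_t/\sqrt d,\qquad \langle x_\tau,x_t\rangle\to\langle y_\tau,y_t\rangle\qquad\text{in probability}.$$

All components of $\mathbf r(\mathbf y_t)$ equal one vector $r\perp y_t$. The vector $y_{t+1}$ is the normalization of $y_t+\kappa'r$, where $\kappa'=\kappa/(1+\kappa\lambda_t)$. Thus $y_{t+1}=y_t+\kappa'r+O(\kappa^2\|r\|^2)$. Since $\Phi$ is bounded and multilinear,

$$\lambda_{t+1}-\lambda_t=d\kappa'\|r\|^2+O(\kappa^2\|r\|^2).$$

For small enough $\eta_0$, Theorem 4.2 bounds this below by $c\eta\,\varepsilon_t^{5/2}$. By (4.10),

$$\varepsilon_t\le C(1+\eta t)^{-2/3}. \tag{6.3}$$

For the lower bound, fix $t\ge1/\eta$ and put $\theta=(\eta t)^{-1/3}$. The point $\mathbf y_0$ is $(0,\theta,1)$-confined. By (5.1) and (5.3), $\mathbf y_m$ is $(0,\theta,B_m)$-confined, where $B_0=1$ and

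$$1\le\frac{B_{m+1}}{B_m}=\frac{1+2s\kappa\cosh\theta}{1+\kappa\lambda_m}\le\exp\big(\kappa(\varepsilon_m+2s\theta^2)\big).$$

Summation using (6.3) gives $\log B_t\le C(\eta t)^{1/3}$. By (5.4), Lemma 5.1 applies to $\mathbf y_t$ with $\Lambda\le C(\eta t)^{2/3}$. Hence $\varepsilon_t\ge c(\eta t)^{-2/3}$. Applying the same argument at time $\tau$, and taking $\mathbf z=\mathbf y_t$ in Lemma 5.1, gives the bound on the inner product. This proves (i).

The spectral norm of $\mathcal F$ is w.h.p. at most $C$ [5, Theorem 1.1]. On this event, $f$ and the vector field in (6.2) are bounded and Lipschitz on the unit ball, uniformly in $n$. A step of (6.1) differs from an Euler step for (6.2) by $O(\eta^2)$. Gronwall's inequality therefore gives

$$\|x_m-x(\eta m)\|\le C\eta\,e^{C\eta m}.$$

Given $t$ and $\tau$, apply (i) at the steps $\lceil t/\eta\rceil$ and $\lceil\tau/\eta\rceil$, with $\eta$ sufficiently small in terms of $t$. Since the constants in (i) do not depend on $\eta$, assertion (ii) follows. ∎
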